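# In-place inversion and mark-free traversal for allocation-free pointer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic heaps summarise the effects of heap-manipulating programs and form a monoid under composition. We ask which of them can be inverted. We answer this for *pointer programs*, which work on one record type with a fixed number of reference fields, have finitely many variables, and use neither allocation nor arithmetic. Every injective effect of such a program has an inverse of the same kind, and the inverse of a loop-free program can be chosen loop-free. The proof rests on a traversal theorem. A single pointer program enumerates the nodes reachable from a root, with arbitrary sharing and cycles, in polynomial time, and leaves the memory as it found it. It uses no mark bits, no stack and no order on addresses.

**Keywords:** dynamic memory; symbolic heaps; program inversion; pointer reversal; in-place algorithms; catalytic computation.

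## 1. Introduction

Compositional analysis replaces a fragment of code by a description of its effect on an arbitrary state. In the *compositional symbolic memory* of Kostyukov, Batoev, Mordvinov, Kostitsyn and Misonizhnik [1], loop-free code is described by a *symbolic heap* and code with loops by a *generalised heap*. Sequential execution becomes composition $\circ$, and the empty heap $\epsilon$ is its identity. Theorem 6 of [1] states that symbolic heaps form a monoid.

It is natural to ask for the inverses in this monoid. Given a heap $H$, when is there a heap $H'$ such that $H\circ H'=\epsilon$ wherever $H$ is defined? In other words, when can the effect of a program be rolled back without a log?

The effect must be injective, and the question is whether this suffices. If the inverse may allocate memory, it can search for the preimage on a copy of the state. We therefore consider programs that have only the existing nodes and a fixed number of variables at their disposal.

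The difficulty is already visible in the instruction `x := x.Next`. To take it back, one must find a node that points to `x`, and so must search the heap. The usual search marks the nodes it has seen. Here no field is free for a mark, and every pointer that is overwritten has to be recovered later. Addresses can only be tested for equality, so they cannot carry hidden bits through their order or alignment.

We show that the search is nevertheless possible. Suppose that nodes have $m\ge2$ fields and that breadth-first search has slowed down in some region. Then the region has about $m-1$ pointers per node outside its spanning tree, and none of them points to a node beyond the region. Each further node that we learn to recognise is an unused value for all these pointers, and yields about $m-1$ nats of storage. Pointer reversal costs $\ln m$ nats per node. Since $m-1>\ln m$, the search can pay for its own stack.

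The contributions of this work, all for pointer programs, are as follows: (1) the reachable part of any heap can be enumerated in polynomial time with the memory restored (Theorem 2); (2) every logspace property of that part can be decided in the same way (Corollary 1); (3) every injective effect has an inverse computed by a pointer program (Theorem 4); (4) the inverse of a loop-free program can be chosen loop-free (Theorem 5); (5) the invertible elements of both monoids, with and without loops, are exactly the total injective effects (Theorem 6). The polynomial in (1) has a very large degree, and the inverse in (3) may take exponential time.

## 2. Overview

Methods for traversing linked data in small space fall into three groups: *pointer-reversing*, *read-only* and *word-based*.

Pointer reversal goes back to Deutsch and to Schorr and Waite [2]. It removes the stack, but keeps a mark and a direction tag in each node. Trees can be traversed with no spare bits [3, 4]. For cyclic structures, the bounded-workspace algorithms known to us keep a mark bit, impose conditions on the structure, or allocate a copy and work in it [4, 5, 6]. As far as we know, Theorem 2 gives the first restoring traversal of arbitrary cyclic structures that needs none of these.

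Read-only programs with finitely many pointer variables are the jumping automata of Cook and Rackoff [7], who proved that no such automaton decides reachability in all graphs of bounded degree. Temporary writes are thus indispensable in Theorem 2.

Word-based algorithms treat vertices as integers. In the restore model [8], Kammer and Sajenko [9] perform depth-first and breadth-first search in linear time with $O(1)$ extra words, provided the adjacency arrays are sorted. Chakraborty, Sadakane and Satti [10] obtain working space by compressing the sorted table of offsets. The algorithms of [11] permute adjacency lists and need not restore them. Catalytic algorithms [12, 13] borrow a separate full memory that is addressed by vertex numbers. These methods are far faster than ours, but they rely on numbered vertices and on integer workspace. A pointer program has neither.

Inversion is usually obtained by recording a history [15] or by writing the program from individually reversible instructions, as in [16]. We assume only that the overall effect is injective. For Turing machines this case is handled by Sipser's backward search of the configuration tree [17], which also underlies [18] and the inversion of in-place permutations in [14]. We use that search as it stands. The new ingredient is the enumeration of the predecessors of a configuration, which is trivial on a tape.

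Several other ideas are borrowed. Using compressibility as a source of memory is the "compress-or-random" method of catalytic computation (see [14]). Our change of radix is of the kind used in [19, 20]. Building counters out of an explored part of a graph appears in [21], and the distinction between fast and slow growth of a ball in [22].

## 3. The pointer language

We use the fragment of the language of [1] shown in Fig. 1. There is one record type, with reference fields $1,\dots,m$. The number $m\ge1$ is fixed, and all constants may depend on it.

$$
\begin{aligned}
Statement ::={}& label\colon Statement \mid x:=\mathbf{null}\mid x:=y\mid x:=y.f\mid x.f:=y\\
&\mid \mathbf{goto}\ \{x=y\to label\}\mid\mathbf{fail}\mid\mathbf{halt}
\end{aligned}
$$

*Fig. 1. Statements of pointer programs.*

Dereferencing **null** fails. Nested locations and compound conditions can be expressed with extra variables. Each variable is *visible* or *local*. Local variables are **null** at the start and are reset to **null** before **halt**.

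**Definition 1.** A *state* consists of a finite set $A$ of nodes, together with a value in $A\cup\{\mathbf{null}\}$ for each visible variable and for each *cell* $u.f$, where $u\in A$ and $1\le f\le m$. The *effect* $[P]$ of a program is the partial map sending an initial state to the state at **halt**.

States may contain unreachable nodes, and they are compared literally. Three facts follow directly from the syntax. Execution commutes with renaming of nodes. It neither reads nor writes cells of unreachable nodes. The set of nodes reachable from the variables never grows.

As in [1, §6.1], a program gives a generalised heap with one symbol $Rec(l)$ per instruction. Without loops it unfolds to an ordinary symbolic heap. We call the heaps obtained from pointer programs *pointer heaps*, and identify those with the same effect. Composition is then sequential execution and $\epsilon$ is the identity map. All proofs below concern effects directly and use no theorem of [1].

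**Example 1.** One step of list reversal has, for $x\ne\mathbf{null}$, the heap

$$\{x\mapsto LI(LI(x).1);\ \ y\mapsto LI(x);\ \ LI(x).1\mapsto LI(y)\},$$

where $LI(\cdot)$ denotes the initial content of a location. Its inverse is obtained by exchanging the roles of $x$ and $y$.

**Example 2.** The program in Listing 1, with $y$ local, halts exactly when $x$ lies on a cycle of first fields. Its effect is injective, although line 5 alone is not.

```
1. y := x
2. Loop: y := y.1
3. goto {y = x -> Done}
4. goto {y = y -> Loop}
5. Done: x := x.1
6. y := null
7. halt
```

*Listing 1. An injective effect built from non-injective instructions.*

## 4. Enumeration of the heap

The enumeration has two levels. Sections 4.1–4.3 show that a list of $B$ nodes suffices to number polynomially many nodes. Section 4.4 uses that numbering to lengthen the list. We assume $m\ge2$ until Theorem 2. Proofs are given in Appendix A.

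### 4.1 Lists and counters

A *list* is a sequence of distinct nodes $v_1,\dots,v_n$ with $v_j.1=v_{j+1}$ for $j<n$. These $n-1$ cells are its *links*, and $v_n.1$ is its *end cell*. The nodes $v_j$ are *listed*.

Let $p$ be a cell that holds an unlisted node $w$. To *append through* $p$ is to exchange the contents of $p$ and the end cell, and to put $v_{n+1}=w$. If $p$ is known, the same exchange undoes this.

**Definition 2.** A *base* is a list $v_1,\dots,v_B$ together with an integer $0\le a\le B/25$. The cells $v_1.2,\dots,v_a.2$ are *sealed*. A node is *accessible* if it can be reached from $v_1$ through unsealed cells.

Sealed cells are reserved for Section 4.4.

**Proposition 1.** Given the two ends of a list of length $B\ge2$, a pointer program can simulate $O(\log B)$ bits of work memory. The simulation has overhead $B^{O(1)}$ per step, reads only links, and writes no cell.

We call this memory *counters*. For a base of length $B$ put

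$$M=(2B)^{76},\qquad h=5\lceil\log_2 2M\rceil,\qquad Q=2Mm^h,$$

$$g_0=B,\qquad s_i=h\left\lfloor \frac{g_i}{25h}\right\rfloor,\qquad g_{i+1}=g_i+s_i .$$

Fix a constant $B_0\ge m$ such that $B\ge25h$ whenever $B\ge B_0$. For such $B$,

$$g_i/50\le s_i\le g_i/25. \tag{1}$$

The numbers $M$ and $Q$ are polynomial in $B$, so they fit in counters.

### 4.2 The scan

The exploration runs in rounds $i=0,1,\dots$, during which it may append nodes to the base. The *birth* $b_j$ of a listed node $v_j$ is $0$ if $j\le B$, and $i+1$ if the node was appended in round $i$. A cell is *ordinary* if it is unsealed and is not the first field of a listed node.

**Definition 3.** The *scan* defines sequences of nodes $U_0,V_0,U_1,V_1,\dots$, each a prefix of the next. Let $U_{-1}$ be empty and $U_0=(v_1,\dots,v_B)$. Given $U_i$, examine the ordinary cells of the nodes of $U_i\setminus U_{i-1}$, in order of node and then of field.

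- If a cell holds an unlisted node not met before, it is a *tree cell*, and that node is added to the end of the sequence.
- Otherwise the cell is *spare*.

The resulting sequence is $V_i$. The sequence $U_{i+1}$ is $V_i$ followed by the listed nodes of birth $i+1$, in list order.

Thus the scan is a breadth-first search that receives new sources as it proceeds. It is never stored, and is recomputed from the current heap whenever it is needed.

During round $i$, let $W$ be $V_i$ followed by the nodes appended so far in this round. The *scanned* cells are the ordinary cells of the nodes of $U_i$. The *frontier* cells are the unsealed cells of nodes of $W$ that are neither scanned nor links. In particular, the end cell is a frontier cell. Scanned cells and links hold only **null** or nodes of $W$.

**Definition 4.** The *alphabet* of a scanned spare cell $e$ consists of **null**, then the unlisted nodes met before $e$ is examined, then $v_1,\dots,v_n$. Its length is denoted by $\rho_e$. The *digit* of $e$ is the position of its content in this alphabet, counted from $0$.

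**Proposition 2.**

(a) In round $i$, each of the following operations preserves the set of accessible nodes, the scan up to $V_i$, and the division of scanned cells into tree and spare cells:

- replacing the content of a spare cell by another letter of its alphabet;
- appending a node outside $W$ through a frontier cell.

The second operation adds one letter at the end of every alphabet and changes no digit.

(b) Suppose that $i=O(\log M)$, that $n\le2M$, and that the births can be computed with counters. Then $U_i$, $V_i$, $W$, the kinds of cells, the alphabets and the digits can be queried in time $B^{O(1)}$, using counters and without writing to any cell.

### 4.3 Exploration from a base

When the alphabets grow, the spare cells can absorb information. Let $d_1,\dots,d_c$ be digits with $0\le d_e<\rho_e$, and let $y\ge0$ be an integer. A *pass* performs, for $e=1,\dots,c$, the simultaneous assignment

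$$(y,\ d_e):=\left(\left\lfloor\frac{y\rho_e+d_e}{\rho_e+h}\right\rfloor,\ \ (y\rho_e+d_e)\bmod(\rho_e+h)\right).$$

**Proposition 3.** A pass is undone by the same assignments in reverse order, with $\rho_e$ and $\rho_e+h$ exchanged. If the initial value of $y$ is $y_0$, then $y\le y_0+c$ throughout, and at the end

$$y\le c+y_0\prod_{e=1}^c\frac{\rho_e}{\rho_e+h}.$$

**Definition 5.** An *exit* is a frontier cell $p$ together with fields $f_1,\dots,f_{h-1}$ such that the content $w_1$ of $p$ and the values $w_{k+1}=w_k.f_k$ are $h$ distinct nodes outside $W$.

When $|W|<2M$, an exit is described by the position in $W$ of the owner of $p$, the field of $p$, and $f_1,\dots,f_{h-1}$. We write this description as an integer below $Q$, the *code* of the exit.

The algorithm is given in Listing 2. Its input $t<M$ is held in a counter. Positions in sequences start at $0$.

```
Nth(t):
 1. carry := 0; i := 0
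 2. if |V_i| >= M then
 3.     result := entry t of V_i; goto 14
 4. if |V_i| < |U_i| + s_i then                  // round i is slow
 5.     repeat s_i / h times
 6.         if there is no exit then
 7.             result := entry t of the sequence formed by W and then
                          the other accessible nodes, or null if none
 8.             goto 14
 9.         take the exit with the least code
10.         append w_1, ..., w_h through p, w_1.f_1, ..., w_{h-1}.f_{h-1}
11.         y := carry * Q + code
12.         run a pass on y and the spare cells; carry := y
13. i := i + 1; goto 2
14. undo all executions of lines 10-12, last first
15. return result
```

*Listing 2. Exploration from a base.*

In line 12, $\rho_e$ is the length of the alphabet before line 10, so $\rho_e+h$ is its current length. The pass reads each digit from its cell and writes the new digit back as a letter.

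The next proposition says that the space gained in line 10 is enough for the code.

**Proposition 4.** Let $B\ge B_0$, and let round $i$ be slow with $|U_i|\ge g_i$. Then at each execution of line 12 in this round,

$$\prod_e\frac{\rho_e}{\rho_e+h}\le\frac1Q .$$

**Theorem 1.** Let a base have length $B\ge B_0$, and let $R$ be its set of accessible nodes. There is an injective map $\pi:\{0,\dots,\min(|R|,M)-1\}\to R$, depending only on the base and on the unsealed cells of $R$, with the following property. For $t<M$, the pointer program $Nth(t)$ returns $\pi(t)$ if $t<|R|$, and **null** otherwise. It runs in time $B^{O(1)}$, never accesses a sealed cell, and restores every cell.

### 4.4 Construction of the base

It remains to obtain a base from a single root. We append nodes one at a time and keep a log of the exchanges.

An exchange is needed only when the end cell holds **null** or a listed node. That value has a short description, so its cell can be freed. By Theorem 1, one freed cell can name any of $M$ nodes, which is enough for 25 log entries and the description of the displaced value. These cells are the sealed cells of Definition 2. The construction stops when fewer than $M$ nodes exist, and at that point $\pi$ numbers all of them.

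**Theorem 2.** For every $m\ge1$ there is a pointer program $Next$, with visible variables $r,u,w$, that has the following property. Let $r\ne\mathbf{null}$, and let $R$ be the set of the $N$ nodes reachable from $r$. There is an ordering $z_0,\dots,z_{N-1}$ of $R$, depending only on $r$ and on the cells of $R$, such that $Next$ sets

$$w=\begin{cases}z_0,&u=\mathbf{null},\\ z_{t+1},&u=z_t\text{ and }t<N-1,\\ \mathbf{null},&\text{otherwise.}\end{cases}$$

The program halts in $N^{O(1)}$ steps and accesses only cells of $R$. On termination, $r$, $u$ and all cells have their initial values.

Repeated calls visit each reachable node exactly once, and the heap is intact at every visit. Several roots are handled by concatenating their orderings and skipping the nodes reachable from an earlier root.

**Corollary 1.** Suppose that a property of the structure reachable from a root is invariant under renaming of nodes, and is decidable in logarithmic space from the table of its fields. Then a pointer program decides it in polynomial time and restores every cell.

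*Proof.* The case $N=1$ is trivial. Otherwise use $Next$ in place of the links in Proposition 1 to obtain $O(\log N)$ bits. An entry of the table is found by walking to $z_t$, reading a field, and finding the position of the result. ∎

## 5. Inversion of heaps

### 5.1 Injective effects leave no garbage

An inverse cannot recover a node that has become unreachable. The following theorem shows that it never has to.

**Theorem 3.** Let $P$ be a pointer program with injective effect, and let $[P](\alpha)=\beta$. Then $\alpha$ and $\beta$ have the same reachable nodes.

Hence every value overwritten during the run is **null** or a node that is still reachable, and Theorem 2 can search for it.

### 5.2 Generalised heaps

**Theorem 4.** Let $P$ be a pointer program with injective effect, possibly partial. There is a pointer program $P'$ with the same visible variables such that $[P']=[P]^{-1}$. On states outside the range of $[P]$, the program $P'$ reaches **fail**.

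### 5.3 Symbolic heaps

The backward search behind Theorem 4 uses loops even if $P$ has none. They can be avoided.

**Theorem 5.** If $P$ in Theorem 4 is loop-free, then $P'$ can be chosen loop-free.

**Theorem 6.** Fix $m$ and the visible variables. In the monoid of pointer heaps, and also in its submonoid of loop-free pointer heaps, an element has a two-sided inverse if and only if it is total and injective.

*Proof.* Necessity is clear. A total injective effect maps the finite set of states on any given $A$ to itself, so it is a bijection. Apply Theorem 4 or Theorem 5. ∎

**Remark.** Theorem 5 does not extend to the arithmetic of [1]. The heap $\{x\mapsto LI(x)+LI(x)\}$ is injective. However, arithmetic terms there are piecewise affine with integer coefficients and finitely many pieces, so none of them halves every even number.

## 6. Conclusion

For pointer programs over one record type, injectivity is the only obstacle to inversion, with or without loops. The reason is that such programs can enumerate the heap while having the empty effect on its cells. By [7], no program that avoids writes altogether can do this.

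We have not tried to optimise the running time of $Next$, and its true complexity is open. Our proofs do not cover several record types, where a field cannot hold an arbitrary node. Nor do they cover generalised heaps with non-tail recursion, which do not arise from the programs considered here.

## A. Proofs

### Proof of Proposition 1

A variable pointing to $v_j$ represents the digit $j-1$ in radix $B$. It is incremented by following a link and decremented by walking from $v_1$. A fixed number of such digits represents an integer up to any prescribed power of $B$, with increment, decrement and zero test.

Doubling and halving reduce to these operations with one auxiliary integer. A tape of $O(\log B)$ bits is held as two integers, one for each side of the head. A number is moved between the counters of two different lists by counting one down and the other up. ∎

### Proof of Proposition 2

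**(a)** Follow the scan cell by cell. Its action at a cell depends only on whether the content is a new unlisted node and, if so, on which node it is. No letter of the alphabet of a spare cell is such a node. Hence the first operation changes nothing in the scan.

The second operation exchanges the contents of two frontier cells, which are not examined up to $V_i$. The newly listed node lies outside $W$, so it neither owns a scanned cell nor is held by one. The scan is again unchanged, and the claim about alphabets follows from Definition 4.

Every node of $W$ is accessible through links and tree cells. The other accessible nodes are those reached from the contents of frontier cells by paths outside $W$. Neither operation changes $W$ together with this set, taken as a whole: the first keeps a spare value within $W\cup\{\mathbf{null}\}$, and the second only permutes the contents of frontier cells.

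**(b)** A *route* $(j,f_1\dots f_\ell)$, with $\ell\ge0$, is a path that starts at $v_j$ and follows ordinary cells with the given fields, visiting only unlisted nodes after $v_j$. Its *time* is $b_j+\ell$. Order routes by time, then by $j$, then lexicographically.

We claim that the scan meets nodes in the order of their least routes, that $U_i$ consists of the endpoints of routes of time at most $i$, and that the tree cells are the last cells of nonempty least routes. This holds for $U_0$. Suppose it holds for $U_i$.

Extending two routes by the same field preserves their order. So a nonempty least route of time $i+1$ extends the least route of a node of $U_i\setminus U_{i-1}$. The scan examines the cells of these nodes exactly in the order of the extended routes, and keeps the first one leading to each new node. This gives $V_i$.

The remaining routes of time $i+1$ are the empty routes at nodes of birth $i+1$. They come last, because these nodes have larger indices than all nodes born earlier. This gives $U_{i+1}$ and proves the claim.

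There are at most $nm^{i+2}=M^{O(1)}$ candidate routes of time at most $i+1$, and each fits in counters. A route is followed with one variable, and a node is tested for being listed by walking along the list. Least routes, positions, kinds of cells and alphabets are therefore computed by a fixed number of nested loops over routes. ∎

### Proof of Proposition 3

If $(y',d')$ is the result of the step at $e$, then $y'(\rho_e+h)+d'=y\rho_e+d_e$. Division with remainder by $\rho_e$ recovers $(y,d_e)$. Moreover,

$$y'\le y\,\frac{\rho_e}{\rho_e+h}+1 .$$

Both bounds follow by induction on $e$. ∎

### Proof of Proposition 4

Let $L=|U_i|$, and let $n_i$ be the length of the list at the start of the round. All these $n_i$ nodes lie in $U_i$, so there are $mL-n_i-a$ scanned cells. The tree cells correspond bijectively to the $|V_i|-n_i$ unlisted nodes of $V_i$. Hence the number of spare cells is

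$$c=mL-|V_i|-a .$$

By (1) we have $s_i\le L/25$, and also $a\le B/25\le L/25$. Since the round is slow, $|V_i|\le L+s_i-1$. Therefore

$$c\ge\left(m-1-\tfrac2{25}\right)L\ge\tfrac{23}{25}(m-1)L .$$

After line 10, every alphabet lies in $W\cup\{\mathbf{null}\}$, so

$$\rho_e+h\le1+|V_i|+s_i\le L+2s_i\le\tfrac{27}{25}L .$$

Consequently

$$\prod_e\frac{\rho_e}{\rho_e+h}\le\left(1-\frac{25h}{27L}\right)^{c}\le\exp\left(-\tfrac{23}{27}(m-1)h\right).$$

The function $\frac{23}{27}(m-1)-\ln m$ increases for $m\ge2$, and its value at $2$ is $0.158\ldots>1/7$. Also $h/7\ge\frac57\log_22M\ge\ln2M$. So the product is at most $m^{-h}e^{-h/7}\le m^{-h}/(2M)=1/Q$. ∎

### Proof of Theorem 1

*The operations are legitimate.* Consider line 10. Appending $w_k$ changes only cells of nodes that were already in $W$. So after this append, $w_k.f_k$ is a frontier cell that still holds $w_{k+1}$, and $w_{k+1}$ is outside $W$. Thus line 10 consists of $h$ operations of the second kind in Proposition 2(a).

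Afterwards each spare cell has its old digit, which is below $\rho_e$, and an alphabet of length $\rho_e+h$. Line 12 therefore consists of operations of the first kind. Hence the scan up to $V_i$ and the set $R$ remain unchanged. No sealed cell is accessed and no link of the base is written, so the counters remain usable.

*Number of rounds.* A completed round gives $|U_{i+1}|\ge|U_i|+s_i$: by the test in line 4 if it is not slow, and by the appended nodes if it is. Thus $|U_i|\ge g_i$ for all $i$.

Any round that passes line 2 has $g_i\le|V_i|<M$. By (1), $g_i\ge(51/50)^iB$, so there are $O(\log M)$ rounds. In each such round $|W|\le|V_i|+s_i<2M$. In particular, the list always has fewer than $2M$ nodes.

*Memory.* We keep $i$, $n$, and one bit per round that records whether the round was slow. A completed slow round $k$ appends exactly $s_k$ nodes, so these data determine all births. Proposition 2(b) therefore applies. Exits are found by trying all codes.

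Since $code<Q$, Propositions 3 and 4 show that one execution of lines 11–12 increases $carry$ by at most $c+1\le mM+1$. There are fewer than $2M$ executions, so $carry\le2M(mM+1)$. By Proposition 3, all intermediate values are polynomial in $M$ as well. Everything fits in counters, and the total time is $B^{O(1)}$.

*The result.* In line 3, $V_i$ is a sequence of at least $M$ distinct accessible nodes.

Now suppose that line 7 is reached. An accessible node outside $W$ is reached from some frontier cell by a path outside $W$. A shortest such path has fewer than $h$ nodes, since otherwise its first $h$ nodes would form an exit. So we can enumerate all frontier cells and all words of length less than $h-1$, discarding the paths that meet $W$ or **null** and the paths whose endpoint has occurred earlier. This lists $R\setminus W$ without repetition, using only counters.

In both cases the sequence is independent of $t$, and it defines $\pi$.

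*Restoration.* Suppose that the heap, the list and $carry$ are as they were just after an execution of line 12. The birth of $v_n$ identifies its round. Run the inverse pass, which is possible because the scan and the current alphabets are available. This restores the spare cells and gives $y=carry_{\rm old}\cdot Q+code$. Division by $Q$ recovers both numbers.

The code gives $f_1,\dots,f_{h-1}$, and it identifies $p$ by a position in $W$ that line 10 did not change. The nodes $w_1,\dots,w_h$ are the last $h$ listed nodes. So the $h$ appends can be undone in reverse order. Repeating this until $n=B$ restores every cell. ∎

### Proof of Theorem 2

If $m=1$, the reachable nodes form a path that may close into a cycle. Floyd's two-pointer cycle detection finds its last node without writing, and we use the order of the path. From now on let $m\ge2$.

Start with the list $v_1=r$ and $a=0$. Write $M_B$ and $\pi_B$ for the number $M$ and the map of Theorem 1 when the base has length $B$.

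*One step.* A step from length $B$ to length $B+1$ is of one of two types.

1. If the end cell holds an unlisted node, append it. No cell changes and nothing is recorded.
2. Otherwise, take the first unsealed cell $p=v_j.f$ of a listed node that holds an unlisted node. Append through $p$, and make the *record* $(B,j,f)$. The cell $p$ is neither a link nor the end cell, and it now holds **null** or one of $v_1,\dots,v_B$.

A step preserves the accessible set. One is possible whenever some accessible node is unlisted.

While $B<B_0$, the records are kept in the finite control. If no step is possible during this phase, the list contains all of $R$. We then answer in list order and undo the steps.

*Sealing.* From length $B_0$ on, new records go into a buffer held in counters. When a step adds the 25th record to the buffer, it continues as follows.

- Let $d\in\{0,\dots,B\}$ be the list index of the content of $p$, with $0$ standing for **null**.
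- Copy the content of $q=v_{a+1}.2$ to $p$, and seal $q$ by increasing $a$.
- Empty the buffer. Its 25 records and $d$ form a *block* of 76 integers, each at most $B$.

The *code* of a block is obtained by interleaving the binary digits of its entries. It is less than $(2B)^{76}=M_B$, and it can be decoded without knowing $B$.

The only value discarded is **null** or a listed node, so the accessible set is still $R$. Each step makes at most one record, so $a\le B/25$ is maintained. Given $p$ and $d$, the sealing is undone by copying the content of $p$ to $q$ and then writing $v_d$, or **null**, to $p$. This is also correct when $p=q$.

*The invariant.* At length $B\ge B_0$ we maintain the following condition, where $code_k$ is the code of the $k$-th block:

$$code_k<\min(N,M_B)\quad\text{and}\quad v_k.2=\pi_B(code_k)\qquad(1\le k\le a). \tag{2}$$

It holds vacuously at length $B_0$. At length $B$, first call $Nth(M_B-1)$. If the result is **null**, then $N<M_B$ and the construction stops. Otherwise $N\ge M_B>B$, so a step is possible. All block codes, including a new one, are then below $M_B\le\min(N,M_{B+1})$.

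The step changes the numbering, so the sealed cells have to be rewritten. With the type of the step, $p$ and $d$ held in counters, we can perform the step and take it back at will, without touching any previously sealed cell. For each previously sealed cell $v_k.2$ in turn:

- with the old base, find $t$ such that $\pi_B(t)=v_k.2$ by trying all $t<M_B$;
- perform the step, write $\pi_{B+1}(t)$ to $v_k.2$, and take the step back.

By Theorem 1, neither numbering depends on the contents of these cells, so the rewritings do not interfere with one another. Finally perform the step for good. If it seals a cell, write there the image under $\pi_{B+1}$ of the new code. This establishes (2) at length $B+1$.

The counters of this procedure use the links of $v_1,\dots,v_B$, which the step leaves alone. They are moved to the longer list afterwards. Calls of $Nth$ are not nested, so the number of variables is fixed.

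*The answer.* Since $B\le N$, the construction stops. At that point $N<M_B$, so $\pi_B$ numbers all of $R$. Put $z_t=\pi_B(t)$. Nothing so far has depended on $u$. The required value of $w$ is found by calls of $Nth$.

*Restoration.* To undo the step from $B$ to $B+1$, where $B\ge B_0$, look at the latest record made since length $B_0$. It is in the buffer, or, if the buffer is empty, in the last block, which can be decoded by (2).

If there is no such record, or if its first entry is not $B$, the step was of type 1. Otherwise it was of type 2 and the record gives $p$. In that case the step sealed a cell exactly when the buffer is empty. The block then also gives $d$ and the 24 records to be returned to the buffer.

Thus all data of the step are available. Rewrite the older sealed cells from $\pi_{B+1}$ to $\pi_B$ by the procedure above, with the two bases exchanged, and take the step back. This recovers the heap and the buffer at length $B$. Continue down to $B_0$, and then use the records in the finite control.

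There are at most $N$ steps in each direction, and each takes time $N^{O(1)}$. ∎

### Proof of Theorem 3

Let $R$ and $R'$ be the reachable sets of $\alpha$ and $\beta$. We know that $R'\subseteq R$. Suppose that the inclusion is strict, and let $G=A\setminus R'$.

Take a disjoint copy $G^*=\{u^*:u\in G\}$. Let $\theta$ exchange each $u\in G$ with $u^*$ and fix $R'$ and **null**. Extend both $\alpha$ and $\beta$ by the nodes of $G^*$, giving the cell $u^*.f$ the value $\theta(\beta(u.f))$ in both. Call the resulting states $\alpha^+$ and $\beta^+$.

The new nodes are unreachable, so $[P](\alpha^+)=\beta^+$. In $\beta^+$, the variables and the cells of $R'$ point into $R'\cup\{\mathbf{null}\}$, and $\theta$ exchanges the cells of $G$ with those of $G^*$. Hence renaming by $\theta$ fixes $\beta^+$, and therefore $[P](\theta\alpha^+)=\beta^+$.

But the reachable set of $\theta\alpha^+$ is $\theta R$, which differs from $R$ because $R$ meets $G$. So $\theta\alpha^+\ne\alpha^+$, contradicting injectivity. ∎

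### Proof of Theorem 4

We may assume that $P$ has a single **halt** and that its first instruction is not the target of a jump. A *configuration* consists of an instruction, a state, and values of the local variables. It is *initial* if it is at the first instruction and all local variables are **null**.

Let $\beta$ be the input of $P'$, and let $R$ be its reachable set. Let $\gamma_*$ be the halting configuration with state $\beta$ and null locals. Let $\mathcal T$ be the set of configurations, on the nodes of $\beta$, that satisfy two conditions:

- the set reachable from all their variables is $R$;
- execution from them leads to $\gamma_*$.

Reachable sets never grow, so $\mathcal T$ is closed under execution steps. Since execution is deterministic and $\gamma_*$ has no successor, $\mathcal T$ is a finite tree with root $\gamma_*$. The parent of a configuration is its successor.

By Theorem 3, $\mathcal T$ contains an initial configuration exactly when $\beta$ is in the range of $[P]$. By injectivity it contains at most one, and the state of that configuration is $[P]^{-1}(\beta)$.

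*Children.* Let $\gamma\in\mathcal T$. A child of $\gamma$ at instruction $l$ differs from $\gamma$ in the instruction and in at most one location. That location is determined by $l$ and $\gamma$, because the instruction `x.f := y` does not change $x$. Its earlier value $v$ lies in $R\cup\{\mathbf{null}\}$. So the child is determined by the pair $(l,v)$, where we take $v=\mathbf{null}$ for a jump.

Conversely, any pair $(l,v)$ with $v\in R\cup\{\mathbf{null}\}$ gives a candidate $\gamma'$, unless the location is undefined. The reachable set of $\gamma'$ is contained in $R$. If $\gamma'$ steps to $\gamma$, this set also contains $R$, and so $\gamma'$ is a child.

To test a candidate, write $v$ to the location while saving the displaced value in an extra variable. Evaluate instruction $l$ without performing it, rejecting if it would fail. Check that it would write the saved value and pass control to the instruction of $\gamma$. For a jump, only the second check is needed. Then put the saved value back.

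*Search.* The program $P'$ holds one configuration of $\mathcal T$ in place, with its instruction in the finite control. Order the children of $\gamma$ first by $l$ and then by $v$. Here **null** comes first, and the nodes follow in the order that Theorem 2 gives for $\gamma$, with all variables of $P$ as roots. This order depends only on $\gamma$, and computing it leaves $\gamma$ intact.

So $P'$ can move to the first child of a configuration. It can move to the parent by executing one instruction while remembering $(l,v)$. From there it can move to the next sibling. These moves perform a depth-first traversal of $\mathcal T$ with a fixed number of variables. The root is recognised by its instruction.

If the traversal meets an initial configuration, $P'$ clears its extra variables and halts. If it finishes without meeting one, $P'$ fails. ∎

### Proof of Theorem 5

Let $[P](\alpha)=\beta$, and let $T$ be the set of nodes held by some variable at some moment of the run. Since $P$ is loop-free, $|T|\le\ell$ for a constant $\ell$. Every accessed cell belongs to a node of $T$.

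The first access to a cell cannot be a write. Otherwise a different initial content of that cell would give the same result, contradicting injectivity. So every accessed cell is first read into a variable. Hence both its initial and its final content lie in $T\cup\{\mathbf{null}\}$.

Let $\alpha^-$ and $\beta^-$ be the restrictions of $\alpha$ and $\beta$ to $T$, with every pointer that leaves $T$ replaced by **null**. The run on $\alpha^-$ is the same as on $\alpha$, and it ends in $\beta^-$. In particular, all of $T$ is reachable in $\alpha^-$. By Theorem 3, all of $T$ is reachable in $\beta^-$.

Consequently $T$ is contained in the set $K$ of nodes at distance at most $\ell$ from the visible variables in $\beta$. The size of $K$ is bounded by a constant. The state $\alpha$ is obtained from $\beta$ by assigning values in $K\cup\{\mathbf{null}\}$ to the visible variables and to some cells of $K$. There are boundedly many such candidates.

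The program $P'$ saves the visible variables, the nodes of $K$ and the contents of their cells in local variables, and tries the candidates in turn. It runs $P$ on each, intercepting failure and saving the boundedly many overwritten values. It compares the result with $\beta$ on the visible variables, the cells of $K$ and the cells written during the trial, and then returns to $\beta$.

If a candidate yields $\beta$, then $P'$ installs that candidate and halts. If none does, $P'$ fails. All these computations have bounded length, so they unroll into a loop-free program. ∎
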